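\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Po}{\mathsf{Poisson}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bD}{\mathbf{D}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{Approximating the Capacity of Peak-Limited LTI-Poisson Channels: Water-Filling Bounds and a Sharp NP-Hardness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how well the capacity of the LTI-Poisson channel, a model of diffusion based molecular communication, can be approximated in polynomial time. The setting is a point to point link with a peak constraint only. First, for every summable impulse response, the capacity is bounded on both sides in terms of the Gaussian water-filling formula. For finite memory and unit background noise, the bounds give a polynomial-time estimate that lies, up to a factor arbitrarily close to one, between the capacities at peak intensities $\A\geq1$ and $18\A^2$. The main result is that the exponent $2$ is optimal. Unless P${}={}$NP, no polynomial-time estimate always lies between the capacity at $\A$ and $k^{1/6-\epsilon}$ times the capacity at $\A^{2-\epsilon}$, where $k$ is the memory. It is also NP-hard to tell a capacity above $k^{1/18}$ nats from one below $k^{-1/18}$ nats. The hard impulse responses are specially constructed. For free diffusion, water-filling is shown to be within an absolute constant factor of the capacity at all slot lengths, powers and background levels. Finally, for finite memory, a formula with additive error $\log\log(\A+2)+O(1)$ is given, and the corresponding gap problem is shown to be NP-complete.
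\end{abstract}

\section{Introduction}
In diffusion based molecular communication, a transmitter releases molecules and a receiver counts those that reach it. Travel times are random, so every release contributes to many later counts. It also adds to their variance, because counting noise grows with the signal. The LTI-Poisson model \cite{Arjmandi2013,Source} captures both effects by a linear filter with nonnegative taps followed by a Poisson channel.

Each effect is much better understood on its own. The capacity of a Gaussian channel with intersymbol interference (ISI) and an average power constraint is given by water-filling \cite{Hirt}. For the memoryless Poisson channel there are asymptotic formulas \cite{LapidothMoser,Lapidoth2011} and numerical methods with error guarantees \cite{Sutter}. Bounds for a continuous-time Poisson channel with spectral constraints appear in \cite{ShamaiLapidoth}. When the two effects are combined, the nonnegativity of the input is regarded as an obstacle to Fourier methods \cite{Survey}.

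Arjmandi, Aminian, Gohari, Nasiri Kenari and Mitra \cite{Source} showed that the capacity of an LTI-Poisson channel with memory $k$ is computable. For each $r$ they give upper and lower bounds with ratio $1+k/r$, which require an optimization over distributions of $k+r$ inputs. The case $r=1$ reduces to a scalar Poisson channel but leaves a factor $k+1$. They point out that large $r$ is expensive and therefore look for bounds that are easy to evaluate. This raises the question of how accurate such bounds can be.

Known negative results do not answer it. They concern finite state channels with a hidden state \cite{Elkouss,Boche}, channels with feedback \cite{Agarwal}, noise spectra specified by algorithms \cite{BocheGauss}, or several users \cite{Luo,Leditzky}. We know of no earlier NP-hardness result for the capacity of a single-user linear ISI channel given by its list of taps.

We consider the point to point channel with peak intensity $\A$, background intensity $\lambda_0$, no average constraint and no feedback. Our contributions are the following.
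\begin{itemize}
\item For every summable impulse response, we bound the capacity on both sides by water-filling, with constants that do not depend on the response (Theorem \ref{thm:wf}). For finite memory, $\lambda_0=1$ and $\A\geq1$, this gives a polynomial-time estimate whose error is essentially a squaring of $\A$. For free diffusion it gives the capacity within an absolute constant factor.
\item We prove that, over all finite impulse responses, the squaring cannot be avoided unless P${}={}$NP. This holds even if an additional factor $k^{1/6-\epsilon}$ in rate is tolerated (Theorem \ref{thm:hard}). Thus water-filling has the best worst-case power exponent of any polynomial-time method.
\item For finite memory and $\A\geq1$, we express the capacity within $\log\log(\A+2)+O(1)$ nats as a maximum of log-determinants (Theorem \ref{thm:det}). Approximation to this accuracy is therefore an NP-complete gap problem.
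\end{itemize}

Logarithms are natural unless a base is shown, and $x^+=\max\{x,0\}$.

Section \ref{sec:model} describes the model. Section \ref{sec:wf} gives the water-filling bounds, Section \ref{sec:hard} the hardness result, and Section \ref{sec:det} the log-determinant formula. The longer proofs are in the appendices.

\section{System Model}\label{sec:model}
The transmitter chooses inputs $X_i\in[0,\A]$. Given the inputs, the outputs are independent and
\begin{equation}
Y_i\sim\Po\Big(\lambda_0+\sum_{j=0}^{i}p_jX_{i-j}\Big),\qquad i\geq0 .
\end{equation}
The taps $\mathbf p=(p_0,p_1,\ldots)$ are nonnegative and summable. As in \cite{Source}, we rescale $\A$ so that $\sum_jp_j=1$. The frequency response is $P(\theta)=\sum_jp_je^{-\mathrm ij\theta}$. The channel has \emph{memory $k$} if $p_j=0$ for $j>k$.

Let $\cC(\A,\lambda_0)$ be the capacity in nats per slot, under vanishing average error probability. It is nondecreasing in $\A$. It is nonincreasing in $\lambda_0$, since the receiver can add noise. In computational statements, an \emph{instance} consists of rational numbers $p_0,\ldots,p_k$ and $\A\geq1$, written in binary, with $k\geq1$.

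It is convenient to work on a circle, as in \cite{Hirt}.

\begin{definition}
The cyclic channel of length $M$ has input $X\in[0,\A]^M$ and conditionally independent outputs $Y_i\sim\Po(\lambda_0+(\bP X)_i)$, where $(\bP X)_i=\sum_{j\geq0}p_jX_{(i-j)\bmod M}$. We write $I_M$ for the supremum of $I(X;Y)$.
\end{definition}

The matrix $\bP$ is circulant, with eigenvalues $P(\theta_l)$ at the frequencies $\theta_l=2\pi l/M$, taken in $(-\pi,\pi]$.

\begin{lemma}\label{lem:cyc}
For every summable impulse response, $\cC=\lim_{M\to\infty}I_M/M$. If the memory is $k<M$, then
\begin{equation}\label{eq:cyc}
\frac{I_M}{M+k}\leq\cC\leq\frac{I_M}{M-k}.
\end{equation}
\end{lemma}

The proof is in Appendix \ref{app:cyc}.

\section{Water-Filling Bounds}\label{sec:wf}
Write $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\theta)\,d\theta$. The Gaussian ISI channel with taps $\mathbf p$ and signal to noise ratio (SNR) $\rho$ has capacity
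\begin{equation}
\Gamma(\rho)=\max_{S\geq0,\ \langle S\rangle\leq\rho}\tfrac12\big\langle\log(1+S|P|^2)\big\rangle .
\end{equation}
The maximizer is $S=(\mu-|P|^{-2})^+$, where the water level $\mu$ is chosen so that $\langle S\rangle=\rho$. We also use the dual form
\begin{equation}\label{eq:dual}
\Gamma(\rho)=\min_{\mu>0}\Big\{\frac{\rho}{2\mu}+\big\langle g(\mu|P|^2)\big\rangle\Big\},\qquad
g(u)=\max_{s\geq0}\frac{\log(1+su)-s}{2}.
\end{equation}
Explicitly, $g(u)=\frac12(\log u-1+1/u)$ for $u\geq1$, and $g(u)=0$ otherwise.

\begin{theorem}\label{thm:wf}
For every summable impulse response and all $\A>0$, $\lambda_0\geq0$ and $\nu>0$,
\begin{equation}\label{eq:wf}
\Gamma\Big(\frac{\A^2}{\pi e^2(\A+2\lambda_0)}\Big)\leq\cC(\A,\lambda_0)\leq\Gamma\Big(\frac{e\A^2}{4\nu}\Big)+(\nu-\lambda_0)^+ .
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:wf}. If $\lambda_0>0$ and $\nu=\lambda_0$, the two SNRs in \eqref{eq:wf} have ratio $\frac{\pi e^3}{2}(1+\frac{\A}{2\lambda_0})$. The first factor is about $15$ dB. The second compares the total noise at half the peak power with the background noise.

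\begin{remark}
The lower bound is a volume argument, in the tradition of \cite{OWZ,Merhav}. Its uniformity in the filter and the SNR comes from Ball's inequality for zonotopes \cite{Ball}. The upper bound combines Tops\o e's inequality \cite{Topsoe} with a coarse description of the intensity, as in the covering bounds of \cite{YangBarron}.
\end{remark}

The next two corollaries are proved in Appendix \ref{app:cor}.

\begin{corollary}\label{cor:alg}
For each fixed $\delta>0$, there is a polynomial-time algorithm that maps every instance to a number $U$ with
\[
\cC(\A,1)\leq U\leq(1+\delta)\,\cC(18\A^2,1).
\]
\end{corollary}

For the most common medium, the loss is much smaller. Consider free one-dimensional diffusion with coefficient $D$, an absorbing receiver at distance $d_0$, and slots of length $T_s$. Let $p_j$ be the probability that the first passage time lies in $[jT_s,(j+1)T_s)$. The memory is infinite.

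\begin{corollary}\label{cor:free}
For this response, let $\tau=d_0^2/(2DT_s)$, $\rho=\A^2/(\A+\lambda_0)$ and $\ell=\log(1+(1+\tau)\rho)$. Then, for all $\tau,\A>0$ and $\lambda_0\geq0$,
\[
\cC(\A,\lambda_0)\asymp\Gamma(\rho)\asymp\ell\min\Big\{1,\frac{(1+\ell)^2}{1+\tau}\Big\},
\]
where $\asymp$ denotes equality within absolute constant factors.
\end{corollary}

\section{Hardness of Approximation}\label{sec:hard}
Our main result shows that the exponent $2$ in Corollary \ref{cor:alg} is a computational threshold.

\begin{theorem}\label{thm:hard}
Fix $0<\epsilon<1/6$.
\begin{enumerate}
\item[(a)] Unless P${}={}$NP, no polynomial-time algorithm maps every instance to a number $U$ with
\[
\cC(\A,1)\leq U\leq k^{1/6-\epsilon}\,\cC(\A^{2-\epsilon},0).
\]
This remains true for instances whose numerators and denominators are at most $k^{c}$, for a suitable constant $c=c(\epsilon)$.
\item[(b)] It is NP-hard to distinguish instances with $\cC(\A,1)\geq k^{1/18}$ from instances with $\cC(\A^{2-\epsilon},0)\leq k^{-1/18}$.
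\end{enumerate}
\end{theorem}

Note that $\cC(\A,1)\leq\cC(\A^{2-\epsilon},1)\leq\cC(\A^{2-\epsilon},0)$. In particular, it is NP-hard to approximate $\cC(\A,1)$ within a factor $k^{1/6-\epsilon}$, or within any constant number of nats. So the factor $k+1$ left by the simplest bounds of \cite{Source} cannot be reduced to $k^{o(1)}$ in polynomial time, unless P${}={}$NP.

The mechanism is as follows. Suppose that the response consists of a weak direct tap $p_0$ and a strong, slowly varying echo. The echo has little bandwidth, so it carries little information, but it creates counting noise with variance of order $\A$. In a slot reached by the echo, the direct tap is useful only when $\A p_0^2$ is large. In a slot missed by the echo, it is useful as soon as $\A p_0$ is large. This accounts for the squaring. The transmitter therefore wants many slots that avoid each other's echoes, and we turn the search for them into the maximum clique problem.

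\subsection{The construction}
Let $\mathcal G$ be a graph on $\{0,\ldots,n-1\}$, with $n\geq3$ and clique number $\omega$. For an integer $t\geq7\log_2n$, put
\begin{equation}\label{eq:par}
\kappa=\lceil5/\epsilon\rceil,\quad a=2^t,\quad\beta=a^{\kappa},\quad N=72n^3,\quad J=4\kappa tN,\quad k=10JN+2J .
\end{equation}

\emph{Positions of the vertices.} Choose a prime $r$ with $n<r\leq2n$, and give vertex $u$ the position
\[
s_u=u+3r\,(u^2\bmod r)+9r^2\,(u^3\bmod r)\in[0,N).
\]
The symmetric set of allowed differences is
\[
\cE=\{0\}\cup\{s_u-s_v:\ u\text{ and }v\text{ are adjacent in }\mathcal G\}.
\]

\emph{The echo.} Let
\[
\mathcal F=\{j\in\mathbb Z:\ 1\leq j\leq10JN+J,\ \dist(j,10J\cE)>2J\}.
\]
Let $b$ be the $4\kappa t$-fold convolution of the uniform distribution on $\{-N,\ldots,N\}$, and define
\[
q_j=\beta^{-3}\big\lfloor\beta^4(1_{\mathcal F}\star b)_j\big\rfloor .
\]
The distribution $b$ is supported on $[-J,J]$, and $0\in\cE$. Hence $q$ is supported on $[1,k]$, takes values in $[0,\beta]$, and satisfies
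\begin{align}
q_j&=0&&\text{if }\dist(j,10J\cE)\leq J,\label{eq:zero}\\
q_j&=\beta&&\text{if }\dist(j,10J\cE)>3J\text{ and }1\leq j\leq10JN.\label{eq:full}
\end{align}

\emph{The channel.} With $\sigma=1+\sum_jq_j$, set
\[
p_0=1/\sigma,\qquad p_j=q_j/\sigma\quad(1\leq j\leq k),\qquad\A=a\sigma .
\]
For fixed $\epsilon$, this instance is computable in time polynomial in $n$ and $t$. Its numerators and denominators have $O(t)$ bits, and $k=\Theta(tn^6)$.

\begin{remark}
Positions with distinct sums were used in \cite{Codenotti} to show that the clique problem is hard for circulant graphs. Scheduling around propagation delays appears in \cite{Grokop}, and independent sets are used in \cite{Luo} to prove hardness of multi-user power control. In those two works the conflicts are between users. Here a single transmitter conflicts with its own counting noise, and the converse has to cover all codes.
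\end{remark}

\subsection{Capacity of the constructed channel}
Over the whole range of powers from $\A$ to $\A^{2-\epsilon}$, the capacity is proportional to the clique number, up to constants that depend only on $\epsilon$.

\begin{theorem}\label{thm:clique}
For each $0<\epsilon<1/6$ there is an $n_0$ such that, for every graph with $n\geq n_0$ vertices and every integer $t\geq7\log_2n$, the channel above satisfies
\[
\frac{t\omega}{144N}\leq\cC(\A,1)\leq\cC(\A^{2-\epsilon},0)\leq\frac{4\kappa^2t\omega}{N}.
\]
\end{theorem}

The proof is in Appendix \ref{app:clique}.

\begin{proof}[Proof of Theorem \ref{thm:hard}]
We use the theorem of H\aa stad \cite{Hastad}, as derandomized by Zuckerman \cite{Zuckerman}: for every $0<\delta<1/2$, it is NP-hard to distinguish $n$-vertex graphs with $\omega\geq n^{1-\delta}$ from those with $\omega\leq n^{\delta}$.

For (a), take $\delta=\epsilon$ and $t=\lceil7\log_2n\rceil$. All numerators and denominators are then polynomially bounded, and $k^{1/6-\epsilon}=O(n^{1-5\epsilon})$. By Theorem \ref{thm:clique}, the number $NU/t$ is at least $n^{1-\epsilon}/144$ in the first case and $O(n^{1-4\epsilon})$ in the second. So $U$ separates the two cases for large $n$.

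For (b), take $\delta=0.01$ and $t=\lceil n^{5/2}\rceil$. In the first case $\cC(\A,1)=\Omega(n^{0.49})$. In the second, $\cC(\A^{2-\epsilon},0)=O(n^{-0.49})$. The claim follows because $k^{1/18}=\Theta(n^{17/36})$ and $17/36<0.49$.
\end{proof}

\section{A Formula with a Small Additive Gap}\label{sec:det}
The hard instances force the transmitter to choose a power level for each slot. We now show that, up to a small additive error, this choice is the only computational difficulty.

Let $\A\geq1$ and $L=\lceil\log_2\A\rceil$. A \emph{profile} is a vector $m\in\{\A,\A/2,\ldots,\A/2^L\}^M$. Put
\[
\bD_m=\diag(1+\lambda_0+\bP m),\qquad\bG_m=\bD_m^{-1/2}\,\bP\diag(m),\qquad
F_M=\max_m\frac1{2M}\log\det(\bI+\bG_m^{T}\bG_m).
\]

\begin{theorem}\label{thm:det}
For every impulse response with memory $k$, all $\A\geq1$ and $\lambda_0\geq0$, and every $M\geq(k+1)(2L+5)$,
\[
F_M-2\leq\cC(\A,\lambda_0)\leq F_M+\log(L+1)+2 .
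\]
\end{theorem}

The proof is in Appendix \ref{app:det}.

\begin{corollary}
The following promise problem is NP-complete: given an instance and a rational number $R$, decide whether $\cC(\A,1)\geq R+\log(L+1)+5$ or $\cC(\A,1)\leq R$.
\end{corollary}

\begin{proof}
Take $M=(k+1)(2L+5)$. Then $F_M\geq R+3$ in the first case and $F_M\leq R+2$ in the second. The matrix $\bG_m^T\bG_m$ is rational and has polynomial size, so a profile is a certificate that can be checked in polynomial time. For hardness, take $R=1$ and use the instances in the proof of Theorem \ref{thm:hard}(b), which have $L\leq k$.
\end{proof}

\section{Conclusions}
For peak-limited LTI-Poisson channels with finite memory and unit background noise, water-filling estimates the capacity up to a squaring of the peak intensity. No polynomial-time method has a smaller worst-case exponent unless P${}={}$NP. The difficulty comes from scheduling transmissions around their own counting noise, and for free diffusion such scheduling gains at most a constant factor in rate. We have not determined the best rate factor attainable at the same power. Assuming P${}\neq{}$NP, its exponent in $k$ lies between $1/6$ and $1$. Extending Theorem \ref{thm:wf} to a small average-to-peak ratio also remains open.

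\appendices

\section{Proof of Lemma \ref{lem:cyc}}\label{app:cyc}
\textbf{Finite memory:} By \cite[Corollary 1]{Source}, $\frac{r}{k+r}C_r\leq\cC\leq C_r$, where $rC_r=\sup I(X_{1:k+r};Y_{k+1:k+r})$. For $r=M$, a cyclic prefix gives $rC_r\geq I_M$. For $r=M-k$, the $r$ outputs are among the outputs of the cyclic channel, so $rC_r\leq I_M$. This proves \eqref{eq:cyc}.

\textbf{Summable response:} Cut time into blocks of length $M$. Call a molecule \emph{late} if it arrives after the block in which it was released. If every late molecule is moved back into its own block by a multiple of $M$, we obtain independent uses of the cyclic channel, whose capacity per slot is $I_M/M$.

Take any codeword, padded with zeros so that its length $n$ is a multiple of $M$. The number of late molecules is Poisson with mean at most $n\eta_M$, where $\eta_M=\A\sum_jp_j\min\{1,j/M\}\to0$. So, with probability tending to one as $n\to\infty$, the two output sequences are within $\ell_1$ distance $4n\eta_M$. A ball of this radius in $\mathbb Z^n$ has at most $e^{n\gamma_M}$ points, where $0<\gamma_M\to0$.

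Consequently, a reliable code for either channel can be list decoded on the other, with lists of size $e^{n\gamma_M}$. Draw a new code by sampling its codewords independently, with the rate reduced by $2\gamma_M$. The probability that the codeword of a wrong message falls in the list is at most $e^{-n\gamma_M}$. Hence $|\cC-I_M/M|\leq2\gamma_M$.

\section{Proof of Theorem \ref{thm:wf}}\label{app:wf}
\textbf{Lower bound:} We use the following inequality of Ball \cite{Ball}. Let $u_i\in\mathbb R^d$ be unit vectors, and let $c_i,\alpha_i>0$ with $\sum_ic_iu_iu_i^T=\bI$. Then the zonotope $\sum_i\alpha_i[-u_i,u_i]$ has volume at least $2^d\prod_i(\alpha_i/c_i)^{c_i}$.

Let $\Omega$ be a set of $d$ frequencies $\theta_l$, symmetric modulo $2\pi$, on which $P\neq0$. Let $\Pi$ be the orthogonal projection of $\mathbb R^M$ onto the corresponding $d$-dimensional subspace. It commutes with $\bP$, and all its diagonal entries equal $d/M$. Apply Ball's inequality to the normalized columns of $\Pi$, with $c_i=d/M$ and $\alpha_i=\frac{\A}{2}\sqrt{d/M}$. It shows that $\Pi[0,\A]^M$ has volume at least $(\A^2M/d)^{d/2}$.

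Choose $X\in[0,\A]^M$ so that $\Pi X$ is uniform on this set. By replacing $X$ with $\A\mathbf 1-X$ with probability $1/2$, we may assume that $\E X_i=\A/2$. The vector $T=\Pi\bP X=\bP\Pi X$ has differential entropy
\[
h(T)\geq\frac d2\log\frac{\A^2M}{d}+\sum_{\theta\in\Omega}\log|P(\theta)| .
\]
The estimate $\Pi(Y-\lambda_0\mathbf 1)$ of $T$ has mean squared error $d(\lambda_0+\A/2)$. Therefore $h(T|Y)\leq\frac d2\log(\pi e(\A+2\lambda_0))$. With $\rho=\A^2/(\pi e^2(\A+2\lambda_0))$, we get
\begin{equation}\label{eq:vol}
I_M\geq\frac12\sum_{\theta\in\Omega}\log\Big(\frac{e\rho M}{d}|P(\theta)|^2\Big).
\end{equation}

Let $\mu$ be the water level for $\rho$, and put $u=\max\{1,\mu|P|^2\}$. Then $\langle1-1/u\rangle=\rho/\mu$ and $\Gamma(\rho)=\frac12\langle\log u\rangle$. Include each pair $\pm\theta_l$ in $\Omega$ independently, with probability $1-1/u(\theta_l)$. Since $u$ is continuous, the law of large numbers gives $d/M\to\rho/\mu$ in probability. Applied to the sum in \eqref{eq:vol}, it also gives
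\[
\cC\geq\tfrac12\big\langle(1-1/u)(1+\log u)\big\rangle\geq\tfrac12\langle\log u\rangle .
\]
The last step uses $u-1\geq\log u$.

\textbf{Upper bound:} Let $\mathsf d(x,y)=x\log(x/y)-x+y$ be the divergence between Poisson laws with means $x$ and $y$. Let $Y$ have conditionally independent Poisson coordinates with random mean vector $\Lambda$. Let $V$ be conditionally independent of $Y$ given $\Lambda$, and let $\hat\Lambda>0$ be a function of $V$. The chain rule and Tops\o e's inequality give
\begin{equation}\label{eq:genie}
I(\Lambda;Y)\leq I(\Lambda;V)+I(\Lambda;Y|V)\leq I(\Lambda;V)+\sum_i\E\,\mathsf d(\Lambda_i,\hat\Lambda_i).
\end{equation}

\begin{lemma}\label{lem:pg}
If $\Lambda$ has covariance $\Sigma$ and $\bD=\diag(\nu_1,\ldots,\nu_M)$ with all $\nu_i>0$, then
\[
I(\Lambda;Y)\leq\tfrac12\log\det(\bI+e\,\bD^{-1/2}\Sigma\bD^{-1/2})+\sum_i\E(\nu_i-\Lambda_i)^+ .
\]
\end{lemma}

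\begin{proof}
For $x\geq0$, real $v$ and $\nu>0$, we have
\begin{equation}\label{eq:div}
\mathsf d(x,\max\{v,\nu\})\leq(\nu-x)^++\frac{(x-v)^2}{2\nu}.
\end{equation}
To see this, write $\mathsf d(x,y)=\int_x^y\frac{s-x}{s}\,ds$. The part of the range below $\nu$ contributes at most the first term. The part above $\nu$ contributes at most the second.

Let $V=\Lambda+\bD^{1/2}Z$, where $Z$ is an independent standard Gaussian vector. Let $s_1,\ldots,s_M$ be the eigenvalues of $\bD^{-1/2}\Sigma\bD^{-1/2}$. Then $I(\Lambda;V)\leq\frac12\sum_j\log(1+s_j)$. The best affine estimate $v$ of $\Lambda$ from $V$ satisfies $\sum_i\E(\Lambda_i-v_i)^2/\nu_i=\sum_js_j/(1+s_j)$. Apply \eqref{eq:genie} and \eqref{eq:div} with $\hat\Lambda_i=\max\{v_i,\nu_i\}$. It remains to note that
\[
\log(1+s)+\frac{s}{1+s}\leq\log(1+es),
\]
which is the convexity inequality $e^z\leq1-z+ez$ at $z=s/(1+s)$.
\end{proof}

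Let $\mathbf Q$ be a real circulant matrix with eigenvalues $Q(\theta_l)$, and let $\bK$ be a covariance matrix with trace at most $M\rho$. Hadamard's inequality in the Fourier basis gives
\begin{equation}\label{eq:had}
\log\det(\bI+\mathbf Q\bK\mathbf Q^T)\leq\sum_l\log(1+S_l|Q(\theta_l)|^2)
\quad\text{for some }S_l\geq0\text{ with }\sum_lS_l\leq M\rho .
\end{equation}
Apply Lemma \ref{lem:pg} to $\Lambda=\lambda_0\mathbf 1+\bP X$, with $\nu_i=\nu$. Each $X_i$ has variance at most $\A^2/4$, so \eqref{eq:had} applies with $\rho=e\A^2/(4\nu)$. By the definition of $g$, for every $\mu>0$,
\[
\frac{I_M}{M}\leq\frac{\rho}{2\mu}+\frac1M\sum_lg(\mu|P(\theta_l)|^2)+(\nu-\lambda_0)^+ .
\]
Letting $M\to\infty$ and using \eqref{eq:dual} finishes the proof.

\section{Proofs of Corollaries \ref{cor:alg} and \ref{cor:free}}\label{app:cor}
\textbf{Corollary \ref{cor:alg}:} Put $\rho=e\A^2/4$. For $\A\geq1$,
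\[
\frac{(18\A^2)^2}{\pi e^2(18\A^2+2)}\geq\frac{16.2\,\A^2}{\pi e^2}\geq\rho .
\]
Theorem \ref{thm:wf} therefore gives $\cC(\A,1)\leq\Gamma(\rho)\leq\cC(18\A^2,1)$. The bound $\cC\geq C_1/(k+1)$ of \cite{Source} shows that $\Gamma(\rho)\geq c/(k+1)$ for an absolute constant $c>0$. So it suffices to compute $\Gamma(\rho)$ within an additive error $O(\eta)$, in time polynomial in $1/\eta$ and the input size.

The minimizer in \eqref{eq:dual} is the water level, which is at least $\rho$. Since $g$ is nondecreasing, the restriction $\mu\leq\rho/\eta$ costs at most $\eta/2$. Since $ug'(u)\leq1/2$, a further restriction to a grid of spacing $\eta\rho$ costs at most $\eta/2$. For each grid point, $g(\mu|P|^2)$ is bounded by $\log(2+\mu)$ and has $O(k)$ monotone pieces. A Riemann sum with $O(k\log(2+\mu)/\eta)$ points thus has error $O(\eta)$. As $g$ is Lipschitz, polynomially many bits of precision suffice.

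\textbf{Corollary \ref{cor:free}:} Write $\Phi(\ell)=\ell\min\{1,(1+\ell)^2/(1+\tau)\}$. All constants below are absolute. We first prove that $\Gamma(\rho)\asymp\Phi(\ell)$ for every $\rho>0$, where $\ell=\log(1+(1+\tau)\rho)$.

If $\tau\leq1$, then $p_0$ is bounded below. Parseval's identity and $|P|\leq1$ show that $|P|^2\geq p_0^2/2$ on at least a fraction $p_0^2/2$ of the band. Hence $\Gamma(\rho)\asymp\log(1+\rho)\asymp\Phi(\ell)$.

Let $\tau\geq1$. In units of slots, the first passage time has a L\'evy density, whose Fourier transform $H$ satisfies $|H(\theta)|=e^{-\sqrt{\tau|\theta|}}$. By Poisson summation,
\[
P(\theta)=\sum_{l\in\mathbb Z}H(\theta+2\pi l)\frac{e^{\mathrm i\theta}-1}{\mathrm i(\theta+2\pi l)} .
\]
For $|\theta|\leq\pi$, the term $l=0$ has modulus between $\frac2\pi|H(\theta)|$ and $|H(\theta)|$. The other terms sum to $O(|\theta|e^{-\sqrt{\pi\tau}})$. So $|P|=O(|H|)$ on $[-\pi,\pi]$, and $|P|\geq|H|/2$ on $[-c,c]$ for some $0<c\leq1/16$.

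Put $W=\min\{1,(1+\ell)^2/\tau\}$, so that $W\ell\asymp\Phi(\ell)$. The band $|\theta|\leq\pi W$ contributes at most $\frac W2\log(1+\rho/W)\leq W\ell$ to $\Gamma(\rho)$. Outside it, $|P|^2=O(e^{-\ell})$, and the contribution is $O(\rho e^{-\ell})=O(\ell/\tau)=O(W\ell)$. In the other direction, spreading the power evenly over $|\theta|\leq cW$ gives
\[
\Gamma(\rho)\geq\frac{cW}{2\pi}\log\Big(1+\frac{(e^\ell-1)e^{-(1+\ell)/2}}{8(1+\ell)^2}\Big)\asymp W\ell .
\]

Now let $\rho=\A^2/(\A+\lambda_0)$. Theorem \ref{thm:wf} and the concavity of $\Gamma$ give $\cC\geq\Gamma(\rho)/(2\pi e^2)$. If $\lambda_0\geq\A$, they also give $\cC\leq\frac e2\Gamma(\rho)$. If $\lambda_0<\A$, put $y=(1+\tau)\A$ and $\nu=\A/(1+y)$. Since $\A\leq2\rho$, we have $\log(1+y)\leq2\ell$. Therefore
\[
\nu\leq\frac{2\ell}{1+\tau}\leq2\Phi(\ell),\qquad
\log\Big(1+(1+\tau)\frac{e\A^2}{4\nu}\Big)\leq\log(1+y+y^2)\leq4\ell .
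\]
Theorem \ref{thm:wf} now gives $\cC=O(\Phi(4\ell))=O(\Phi(\ell))$.

\section{Proof of Theorem \ref{thm:clique}}\label{app:clique}
We first show that the allowed differences create no larger cliques than those of $\mathcal G$.

\begin{lemma}\label{lem:sidon}
If $T\subset\mathbb Z$ and $T-T\subseteq\cE$, then $|T|\leq\omega$.
\end{lemma}

\begin{proof}
Adding three positions in base $3r$ produces no carries. Hence $s_u+s_v+s_w$ determines the first three power sums of $u,v,w$ modulo $r$. Since $r>3$, Newton's identities show that it determines the multiset $\{u,v,w\}$.

Translate $T$ so that $0\in T$. Write each nonzero element as $s_u-s_v$, where $(u,v)$ is an ordered edge. Consider two distinct nonzero elements, with ordered edges $(u,v)$ and $(u',v')$. Their difference is $s_w-s_{w'}$ for some edge $ww'$, so $\{u,v',w'\}=\{v,u',w\}$ as multisets. Since $u\neq v$, either $u=u'$ or $u=w$. In the first case $(w,w')=(v',v)$, so $v$ and $v'$ are adjacent. In the second, $v=v'$ and $w'=u'$, so $u$ and $u'$ are adjacent.

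Thus any two of the ordered edges agree in one coordinate. It follows that they all agree in the same coordinate. This common vertex and the $|T|-1$ other endpoints form a clique.
\end{proof}

Since $k=O(tn^6)$ and $t\geq7\log_2n$, we may choose $n_0$ so that $a\geq2k$, $t\geq15$ and $\kappa n\leq N$. We use the rescaled input $x=X/\sigma$. The cyclic channel then has intensity $\lambda_0+x_i+w_i$, where $w_i=\sum_jq_jx_{(i-j)\bmod M}$ is the echo.

\textbf{Lower bound:} Here $x_i\in[0,a]$ and $\lambda_0=1$. Take $M=10JN+k$. Use only the $\omega J$ slots $10Js_u+j$, where $u$ lies in a fixed maximum clique and $0\leq j<J$. The echo vanishes in all these slots. Indeed, the forward delays between them are covered by \eqref{eq:zero}, and the delays that wrap around the circle exceed $k$.

Send independent inputs, uniform on $[0,a]$, in these slots. In each of them $\E(Y_i-1-x_i)^2=1+a/2\leq a$, so
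\[
I(x_i;Y_i)\geq\log a-\tfrac12\log(2\pi ea)\geq t/4 .
\]
Since $M+k\leq36JN$, \eqref{eq:cyc} gives $\cC(\A,1)\geq t\omega/(144N)$.

\textbf{Upper bound:} Now the peak intensity is $\A^{2-\epsilon}$ and $\lambda_0=0$. Since $\sigma\leq a\beta$ and $\beta^{\epsilon}\geq a^5$, the rescaled input satisfies
\begin{equation}\label{eq:peak}
0\leq x_i\leq a^{2-\epsilon}\sigma^{1-\epsilon}\leq a^3\beta^{1-\epsilon}\leq\beta/a^2=a^{\kappa-2}.
\end{equation}
Let $M>k$ be a multiple of $10JN$, and let $x$ have any distribution. We reveal a few inputs and a noisy copy of the echo to the receiver, and show that little information remains.

\emph{Step 1: few inputs escape the echo.} For $l=0,\ldots,\kappa-2$, say that slot $i$ has \emph{level} $l$ if $a^{l-1}<x_i\leq a^l$. A slot that has a level is \emph{masked} if slot $i-j$ has the same level for some $j$ with $q_j=\beta$. Otherwise it is \emph{exposed}. In a masked slot $w_i\geq\beta x_i/a$, so \eqref{eq:peak} gives
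\begin{equation}\label{eq:mask}
x_i^2\leq w_i/a .
\end{equation}

Consider the exposed slots of one level in a window of $10JN$ consecutive slots. By \eqref{eq:full}, the difference of any two of them is within $3J$ of $10J\cE$. Fix one of them, $i_0$. Each of them is then within $3J$ of $i_0+10Jz$ for some $z\in\cE$. If $z$ and $z'$ both occur, then $10J(z-z')$ is within $9J$ of $10J\cE$, which forces $z-z'\in\cE$. By Lemma \ref{lem:sidon}, at most $\omega$ values of $z$ occur. So there are at most $(6J+1)\omega$ such slots.

Summing over levels and windows, every input has at most $fM$ exposed slots, where $f=\kappa\omega/N\leq1$. In an exposed slot, let $\tilde x_i$ be $x_i$ rounded down to a multiple of $1/a$. Put $\tilde x_i=0$ elsewhere. Each nonzero entry has at most $\beta$ possible values, so $\tilde x$ takes at most $(e\beta/f)^{fM}$ values. Hence
\begin{equation}\label{eq:s1}
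\frac{H(\tilde x)}{M}\leq\frac{\kappa\omega}{N}\log(eN\beta).
\end{equation}

\emph{Step 2: the echo carries little information.} Let $Q$ be the Fourier transform of $q$. We have $|Q|\leq k\beta\leq a\beta$ everywhere. For $\pi/N\leq|\theta|\leq\pi$, the transform of the uniform distribution on $\{-N,\ldots,N\}$ has modulus at most $\pi/((2N+1)|\theta|)\leq1/2$. The transform of $b$ there has modulus at most $2^{-4\kappa t}=\beta^{-4}$. Allowing for the rounding in the definition of $q$,
\[
|Q(\theta)|\leq\beta k\beta^{-4}+k\beta^{-3}\leq a\beta^{-3}\qquad(\pi/N\leq|\theta|\leq\pi).
\]

Let $V=w+Z/a$, where $Z$ is an independent standard Gaussian vector. Bound $I(x;V)$ by its value for a Gaussian input with the same covariance. By \eqref{eq:peak}, we can then apply \eqref{eq:had} with $\rho=a^2(\beta/a^2)^2=\beta^2/a^2$. At most a fraction $2/N$ of the frequencies satisfy $|\theta_l|<\pi/N$. Use the concavity of the logarithm on these, and $\log(1+s)\leq s$ on the others. This gives
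\begin{equation}\label{eq:s2}
\frac{I(x;V)}{M}\leq\frac1N\log(1+N\beta^4)+\beta^{-4}.
\end{equation}

\emph{Step 3: little information remains.} Let $\Lambda_i=x_i+w_i$ and $\hat\Lambda_i=\tilde x_i+V_i^++1/a$. Since $|w_i-V_i^+|\leq|Z_i|/a$,
\[
\hat\Lambda_i\geq\frac1a,\qquad\hat\Lambda_i\geq\frac{w_i}{1+|Z_i|},\qquad
|\Lambda_i-\hat\Lambda_i|\leq|x_i-\tilde x_i|+\frac{1+|Z_i|}{a}.
\]
In every slot, $(x_i-\tilde x_i)^2/\hat\Lambda_i\leq(1+|Z_i|)/a$. For a masked slot this follows from \eqref{eq:mask}. In all other slots, it holds because $|x_i-\tilde x_i|\leq1/a$. Using $\mathsf d(x,y)\leq(x-y)^2/y$, we obtain
\begin{equation}\label{eq:s3}
\E\,\mathsf d(\Lambda_i,\hat\Lambda_i)\leq\frac{2\,\E(1+|Z_i|)+2\,\E(1+|Z_i|)^2}{a}\leq\frac{12}{a}.
\end{equation}

Finally, apply \eqref{eq:genie} with the side information $(V,\tilde x)$, noting that $I(x;Y)=I(\Lambda;Y)$ and $I(\Lambda;V,\tilde x)\leq I(x;V)+H(\tilde x)$. By \eqref{eq:s1}--\eqref{eq:s3},
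\[
\frac{I_M}{M}\leq\frac{\kappa\omega}{N}\log(eN\beta)+\frac1N\log(1+N\beta^4)+\frac{13}{a}\leq\frac{4\kappa^2t\omega}{N}.
\]
The last step uses $N\leq a\leq\beta=2^{\kappa t}$ and $\kappa\geq30$. Letting $M\to\infty$ proves the upper bound. The middle inequality of the theorem follows from monotonicity.

\section{Proof of Theorem \ref{thm:det}}\label{app:det}
Removing the background cannot decrease $I_M$, and a nonnegative integer variable with mean at most $\A$ has entropy at most $\log(e(1+\A))\leq L+2$. Hence $I_M/M\leq L+2$. By \eqref{eq:cyc} and the choice of $M$, we have $|\cC-I_M/M|\leq1/2$. It suffices to show that
\[
F_M-\tfrac32\leq I_M/M\leq F_M+\log(L+1)+\tfrac32 .
\]

\textbf{Lower bound:} Fix a profile $m$. Let $X_i=m_iU_i$, where the $U_i$ are independent and uniform on $[0,1]$, so that $h(U)=0$. The vector $\bD_m^{-1/2}(Y-\lambda_0\mathbf 1)$ equals $\bG_mU$ plus a noise that is uncorrelated with $U$ and has covariance at most $\bI$. The best affine estimate of $U$ therefore has error covariance at most $(12\,\bI+\bG_m^T\bG_m)^{-1}$. It follows that
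\[
I(X;Y)=-h(U|Y)\geq\tfrac12\log\det(\bI+\bG_m^T\bG_m)-\tfrac M2\log(2\pi e),
\]
and $\frac12\log(2\pi e)<\frac32$.

\textbf{Upper bound:} Given $X$, let $m$ be the smallest profile with $m_i\geq X_i$ for all $i$. Revealing $m$ costs at most $M\log(L+1)$ nats. For each $i$, either $X_i>m_i/2$ or $m_i\leq1$, so $X_i\geq(m_i-1)/2$.

Condition on $m$, and apply Lemma \ref{lem:pg} with $\bD=\bD_m/2$. Then $\nu_i-\Lambda_i\leq1$. Let $\bK$ be $2e$ times the conditional covariance of the vector $(X_i/m_i)_i$, so that $K_{ii}\leq e/2$. The conditional mutual information is at most $M+\frac12\log\det(\bI+\bG_m\bK\bG_m^T)$. Moreover,
\begin{align*}
\det(\bI+\bG_m\bK\bG_m^T)&\leq\det\big(\bI+\bG_m(\bI+\bK)\bG_m^T\big)\\
&=\det(\bI+\bK)\det\big((\bI+\bK)^{-1}+\bG_m^T\bG_m\big)\\
&\leq(1+e/2)^M\det(\bI+\bG_m^T\bG_m).
\end{align*}
Since $1+\frac12\log(1+e/2)<\frac32$, the upper bound follows.

\end{document}
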